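# Convergence of a direct PinT algorithm for ill-posed higher-order semilinear evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct parallel-in-time (PinT) algorithms based on centered differences with a one-sided last step have recently been applied to third-order evolution equations. With scalar coefficients and an unbounded self-adjoint spatial operator, these equations are ill-posed. We prove that the all-at-once scheme converges nevertheless, with no regularization term.

We treat $P(\partial_t)u+Au+f(t,u)=0$ in a Hilbert space. Here $P$ is a real monic polynomial of degree $r\ge2$, $f$ is smooth, and $A$ is self-adjoint, with $(-1)^{r/2}A\ge0$ if $r$ is even. This includes semilinear elliptic Cauchy problems but not the wave equation. Suppose that a smooth solution exists on $[0,T]$, and that the number $n$ of steps is large and satisfies an explicit nonresonance condition. With a BDF2 last step, the error at time $t$ is then at most $n^{-\frac32(1-t/T)}$ up to logarithmic factors. For data with noise level $\delta$, a suitable $n$ gives the error $\mathcal O(\delta^{1-t/T})$. Both exponents are sharp. A tapered form of the averaged-Jacobian iteration, started from zero, reaches this accuracy in $\mathcal O(\ln n/\ln\ln n)$ rounds of $n$ independent spatial solves. The proofs rest on a discrete Carleman estimate in which each order of difference has its own exponential weight.

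## 1. Introduction

Parallelization in time offers further speedup for evolution problems once parallelization in space has saturated; see the survey [1]. The direct PinT algorithms go back to Maday and Rønquist [2]. They collect all time steps for $u'+Au=g$ in one system
$$(B\otimes I+I\otimes A)U=b.$$
If the time discretization matrix factors as $B=VDV^{-1}$ with $D$ diagonal, this system splits into $n$ independent spatial problems.

Time stepping on a uniform grid does not give a diagonalizable $B$, but some boundary value methods do. Let $h=T/n$, $t_k=kh$ and $\nabla y_k=y_k-y_{k-1}$. For $q\in\{2,3,4\}$ and $n>q$, define $B\in\mathbb R^{n\times n}$ by
$$(By)_k=\frac{y_{k+1}-y_{k-1}}{2h}\quad(1\le k\le n),\qquad y_0=0,\qquad \nabla^qy_{n+1}=0. \tag{1.1}$$
The last condition eliminates $y_{n+1}$. For $q=2$ the last step is backward Euler, which gives the scheme of Axelsson and Verwer [3]. For $q=3$ it is BDF2, which gives the scheme of Fox [4].

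Liu, Wang, Wu and Zhou [5] diagonalized $B$ for $q=2$ and proved $\mathrm{Cond}_2(V)=\mathcal O(n^2)$. Zhong, Zhao and Shu [6] studied $q=3$ and extended the algorithm to nonlinear equations of order up to three. Both papers handle the nonlinearity with the averaged Jacobian of Gander and Halpern [7].

No error estimate is given in [6], and there is a basic obstacle to obtaining one. With scalar coefficients, the equations have the form
$$P(\partial_t)u+Au+f(t,u)=0,\qquad u^{(i)}(0)=\varphi_i\quad(0\le i<r), \tag{1.2}$$
where $P(\lambda)=\lambda^r+a_1\lambda^{r-1}+\dots+a_{r-1}\lambda$. For $r\ge3$ and real $\mu$ of large modulus, $P(\lambda)+\mu$ has a root whose real part is positive and of order $|\mu|^{1/r}$. So (1.2) is ill-posed for every unbounded self-adjoint $A$, already when $f=0$; compare [8]. Example 3 of [6] is of this type. For the Laplacian, consistent one-step methods amplify data errors exponentially in $n$ (Section 5.1).

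Ill-posed problems are usually modified before they are solved. Quasi-boundary value methods add a nonlocal condition [9, 10], and Liu [11] combined them with diagonalization for the linear backward heat equation. Discrete error estimates for linear elliptic problems have been obtained through minimization or stabilization [12, 13]. For nonlinear problems there are modified integral equations [14], Carleman-weighted functionals [15], and the Carleman contraction method [16], which solves a weighted least-squares problem on the whole domain at each step. For recent work on fully discrete Carleman estimates for parabolic schemes, see [17].

We show that (1.1) needs no such modification. Assume that $r\ge2$, that $A$ is self-adjoint with $(-1)^{r/2}A\ge0$ for even $r$, and that $f$ and the exact solution are smooth. Let $n$ be large and satisfy the nonresonance condition of Section 2.2. Our contributions are the following.

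**(I)** The unmodified nonlinear all-at-once system has a solution whose error at time $t$ is $\mathcal O\big((\ln n)^{-2}(\ln n/n)^{\frac q2(1-t/T)}\big)$, uniformly in $A$. For noise level $\delta$, a suitable $n$ gives the error $\mathcal O(\delta^{1-t/T})$.

**(II)** The averaged-Jacobian iteration converges to this solution from the zero initial guess, provided its first iterates are multiplied by explicit cutoff functions. It reaches the accuracy in (I) after $\mathcal O(\ln n/\ln\ln n)$ steps.

**(III)** The power of $n$ in (I) is attained, and no method achieves a better power of $\delta$.

The mechanism is simple. A mode with growth rate $x$ is reflected at $t=T$, with a coefficient of about $(xh/2)^q$, into the parasitic mode of the centered scheme. The parasitic mode grows on its way back to $t=0$. When the gain $(xh/2)^qe^{2xT}$ of this round trip is large, the scheme suppresses the growing mode. Thus the last step acts as a quasi-boundary condition. The difficulty is that a nonlinearity couples the two modes and can bypass the small reflection coefficient. We control this coupling by giving the solution the weight $e^{-\sigma t}$ and its $q$th differences the opposite weight $e^{\sigma t}$.

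Three ideas are borrowed: repeated reflection between two boundaries [18], regularization by discretization [19], and the use of a large Carleman parameter to produce a contraction [16].

Section 2 describes the algorithm. Section 3 studies the spectrum and resolvent of $B$. Section 4 proves (I) and (II). Section 5 proves (III) and gives examples, and Section 6 contains the conclusions.

## 2. The PinT algorithm for higher-order problems

### 2.1. The all-at-once system

Let $H$ be a real Hilbert space, let the $a_j$ be real, and put $a_0=1$. If $r=1$, put $a_1=0$. On $H^n$ the matrix $B$ acts on the time index and $A$ acts on each component, so we omit Kronecker products. Set
$$e=\Big(\frac1{2h},0,\dots,0\Big)^\top,\qquad F(U)_k=f(t_k,U_k).$$

We approximate $u^{(i)}$ by $W_i$, where $W_0=U$ and $W_{i+1}=BW_i-e\varphi_i$, and we require
$$\sum_{i=1}^ra_{r-i}W_i+AU+F(U)=0.$$
To eliminate the $W_i$, let $P_i(\lambda)=\sum_{j=0}^{r-1-i}a_j\lambda^{r-1-i-j}$. Then $\lambda P_0=P$, $P_{i-1}=\lambda P_i+a_{r-i}$ and $P_{r-1}=1$. Hence, for arbitrary $W_0,\dots,W_r$,
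$$\sum_{i=0}^{r-1}P_i(B)(BW_i-W_{i+1})=P(B)W_0-\sum_{i=1}^ra_{r-i}W_i. \tag{2.1}$$
The scheme is therefore
$$(P(B)+A)U+F(U)=b,\qquad b=\sum_{i=0}^{r-1}P_i(B)\,e\varphi_i. \tag{2.2}$$
For $q=3$ and $r\le2$ this is the system of [6]. Their third-order system is (2.2) multiplied by $B+a_1I$, which is invertible under the hypotheses of Theorem 3.2.

### 2.2. Assumptions and admissible step numbers

Put $s=r+q+2$. We use three assumptions.

**(A1)** $A$ is self-adjoint. If $r$ is even, then $(-1)^{r/2}A\ge0$.

**(A2)** The map $f:[0,T]\times H\to H$ is of class $C^{q+1}$, and its derivatives are bounded on bounded sets.

**(A3)** The function $u\in C^s([0,T];H)$ takes values in $D(A)$, and $\|u^{(i)}(t)\|\le M$ for $0\le i\le s$. Its residual $d=P(\partial_t)u+Au+f(t,u)$ is of class $C^q$, and
$$\|d^{(l)}(t)\|\le\delta\quad(0\le l\le q),\qquad \|u^{(i)}(0)-\varphi_i\|\le\delta\quad(0\le i<r).$$

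Thus $\delta=0$ means that $u$ solves (1.2). A positive $\delta$ accounts for noise and for spatial discretization errors.

Define $\sigma=\sigma_n>0$ and $\varepsilon=\varepsilon_n$ by
$$\frac{\sigma h}2=e^{-2\sigma T/q},\qquad \varepsilon=e^{-\sigma T}=\Big(\frac{\sigma h}2\Big)^{q/2}. \tag{2.3}$$
Then $\sigma\sim\frac q{2T}\ln n$ and $\varepsilon\asymp(\ln n/n)^{q/2}$.

The constants in $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$ depend only on $P$ and $T$, and in Section 4 also on $M$ and the bounds in (A2). The phrase "$n$ large" means $n\ge n_0$, where $n_0$ has the same dependence. Until Section 5, none of these quantities depends on $H$, $A$ or $\delta$.

Some restriction on $n$ is unavoidable. If $n$ is odd, $B$ has a real eigenvalue $\lambda$, and $P(B)+A$ is singular for $A=-P(\lambda)I$. For $|\theta|<\pi/2$ let
$$\Psi_\theta(\sigma)=T\Big(\sigma+\frac{a_1}r\Big)\tan\theta+\frac q2\big(\theta+\tan\theta\,\ln\cos\theta\big).$$
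We call $n$ *admissible* if it is even and
$$|\cos\Psi_\theta(\sigma_n)|\ge\frac1{2r}\qquad\text{for }\theta=\frac{j\pi}r,\quad 1\le j<\frac r2. \tag{2.4}$$
For $r\le2$ every even $n$ is admissible. For $r=3$ there is one further inequality to check.

**Lemma 2.1.** *There is a constant $C$ such that $[N,CN]$ contains an admissible number for every large $N$.*

*Proof.* We may assume $r\ge3$. Let $\ell$ be the largest period of the functions $|\cos\Psi_\theta|$ in (2.4). In an interval of length $\ell$, each of them is smaller than $1/r$ on a set of measure at most $2\ell/r$. There are fewer than $r/2$ functions, so the interval contains a point at which all are at least $1/r$.

By (2.3), $n=\frac12\sigma Te^{2\sigma T/q}$. Hence $\sigma_{n+2}-\sigma_n\to0$, and an increase of $\sigma$ by $\ell+1$ multiplies $n$ by a bounded factor. The claim follows. ∎

### 2.3. The iteration

Let $r\ge2$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and put
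$$\kappa=\Big(r-\frac32\Big)\ln\sigma,\qquad \chi^m_k=\chi(\sigma t_k-m\kappa).$$
Starting from $U^0=0$, we compute
$$\begin{gathered}\tilde U^m_k=\chi^m_kU^m_k,\qquad J_m=\frac1n\sum_{k=1}^nD_uf(t_k,\tilde U^m_k),\\ (P(B)+A+J_m)U^{m+1}=b+J_m\tilde U^m-F(\tilde U^m)=:b^m.\end{gathered} \tag{2.5}$$
With $B=V\,\mathrm{diag}(\lambda_j)\,V^{-1}$, each step is carried out as
$$\begin{cases}g=V^{-1}b^m,&\text{step-(a)},\\ (P(\lambda_j)+A+J_m)Y_j=g_j,\quad j=1,\dots,n,&\text{step-(b)},\\ U^{m+1}=VY,&\text{step-(c)}.\end{cases}$$
Once $m\kappa\ge\sigma T$, the cutoff equals one on the whole grid, and (2.5) is the simplified Newton iteration of [5, 6]. The algorithm uses no bound on $u$ or $f$.

## 3. The spectrum and the resolvent of $B$

For $\lambda\in\mathbb C$, let $z$ and $\zeta=-1/z$ be the roots of $z-z^{-1}=2h\lambda$, labeled so that $\operatorname{Re}z\ge0$. The sequences $z^k$ and $\zeta^k$ are the physical and the parasitic mode. The operator $\nabla$ multiplies them by
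$$\gamma=1-z^{-1}\qquad\text{and}\qquad\beta=1+z,$$
respectively. The gain of a round trip is
$$\rho=\Big(\frac\gamma\beta\Big)^q\Big(\frac z\zeta\Big)^{n+1}=(-1)^{n+1}z^{2n+2-q}\Big(\frac{z-1}{z+1}\Big)^q. \tag{3.1}$$

### 3.1. Eigenvalues and nonresonance

The following result is in [5] for $q=2$ and in [6] for $q=3$. We give a short proof that also covers $q=4$.

**Theorem 3.1.** *The matrix $B$ has $n$ distinct eigenvalues.*

*Proof.* Let $y_0=0$, $y_1=1$ and $y_{k+1}=2h\lambda y_k+y_{k-1}$. The eigenvalues are the roots of $\nabla^qy_{n+1}$, which is a polynomial of degree $n$ in $\lambda$.

If $z=\pm\mathrm i$, then $y_k=kz^{k-1}$ and
$$\nabla^qy_{n+1}=z^{n-q}(z-1)^{q-1}\big((n+1)z-(n+1-q)\big)\ne0.$$
Otherwise $z$ is a local coordinate, and
$$\nabla^qy_{n+1}=\frac{\beta^q\zeta^{n+1}(\rho-1)}{z-\zeta}.$$
If $\rho=1$, then $z\ne1$, and $|z-1|\le|z+1|$ forces $|z|\ge1$. So $\lambda\neq0$ and $\operatorname{Re}\lambda\ge0$. Consequently
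$$\frac z\rho\frac{d\rho}{dz}=2n+2-q+\frac q{h\lambda}\ne0,$$
and the root is simple. ∎

We need the resolvent on the set $\Lambda=\Lambda_0\cup\Lambda_1$. Here $\Lambda_0=\{|\lambda|\le\sigma/2\}$, and $\Lambda_1$ consists of the roots of $P+\mu$ for all real $\mu$ with $|\mu|\ge(\sigma/4)^r$ and, if $r$ is even, $(-1)^{r/2}\mu>0$.

For large $n$ these roots are simple and satisfy
$$\lambda=|\mu|^{1/r}e^{\mathrm i\theta}-\frac{a_1}r+\mathcal O(|\mu|^{-1/r}),\qquad e^{\mathrm ir\theta}=-\operatorname{sign}\mu. \tag{3.2}$$
Thus $\theta$ is a multiple of $\pi/r$. Moreover $\cos\theta\ne0$, by parity when $r$ is odd and by the sign of $\mu$ when $r$ is even. Hence $|\lambda|\lesssim|\operatorname{Re}\lambda|$ on $\Lambda_1$.

Fix a constant $K$, and let $\lambda\in\Lambda$ with $h|\lambda|\le K$. Write
$$z=e^{h\nu},\qquad |\operatorname{Im}h\nu|\le\frac\pi2,\qquad x=\operatorname{Re}\nu.$$
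Then $\sinh(h\nu)=h\lambda$, the number $h\nu$ is bounded, and $h\lambda$ stays away from $\pm\mathrm i$. Also $h|\operatorname{Re}\lambda|\le|\sinh(hx)|\lesssim h|x|$. It follows that
$$|z|\asymp|\beta|\asymp|z-\zeta|\asymp1,\qquad|\gamma|\asymp h|\lambda|,\qquad|x|\lesssim|\lambda|\lesssim\sigma+|x|. \tag{3.3}$$

**Lemma 3.1.** *Let $n$ be large and admissible, and let $\lambda\in\Lambda$ with $h|\lambda|\le K$. Then $|1-\rho|\gtrsim\max\{1,|\rho|\}$.*

*Proof.* By (2.3), (3.1) and (3.3),
$$|\rho|\asymp(|\lambda|/\sigma)^qe^{2(x-\sigma)T}. \tag{3.4}$$
We have $|\lambda|/\sigma\gtrsim1$ when $x\ge\sigma$, and $|\lambda|/\sigma\lesssim1+|x-\sigma|$ always. So there is a constant $C_1$ such that $|\rho|\ge2$ for $x\ge\sigma+C_1$ and $|\rho|\le\frac12$ for $x\le\sigma-C_1$.

Now let $|x-\sigma|\le C_1$. Then $|\lambda|\lesssim\sigma$ and $\nu=\lambda+\mathcal O(h^2\sigma^3)$. Hence $\lambda\in\Lambda_1$, and (3.2) holds with $|\theta|<\pi/2$. Since $n$ is even, we obtain, uniformly as $n\to\infty$,
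$$\begin{gathered}\rho=-\Big(\frac\lambda\sigma\Big)^qe^{2(\lambda-\sigma)T}+o(1),\qquad\frac\lambda\sigma=\frac{e^{\mathrm i\theta}}{\cos\theta}+o(1),\\ \operatorname{Im}\lambda=\Big(\operatorname{Re}\lambda+\frac{a_1}r\Big)\tan\theta+o(1).\end{gathered}$$
In terms of the bounded real number $\xi=2T(\operatorname{Re}\lambda-\sigma)-q\ln\cos\theta$, this gives
$$1-\rho=1+\exp\big(\xi(1+\mathrm i\tan\theta)+2\mathrm i\Psi_\theta(\sigma)\big)+o(1).$$
The main term vanishes only if $\xi=0$ and $\cos\Psi_\theta=0$. Since $\Psi_0=0$ and $\Psi_{-\theta}=-\Psi_\theta$, condition (2.4) and compactness bound it away from zero. ∎

### 3.2. A discrete Carleman estimate

Put
$$\omega_k=e^{-2\sigma t_k/q},\qquad \eta_l=\sigma\Big(1-\frac{2l}q\Big)\quad(0\le l\le q).$$
Then $\omega_k^le^{\sigma t_k}=e^{\eta_lt_k}$, $\eta_0=\sigma$ and $\eta_q=-\sigma$. Also $\sigma h/2=\omega_n\le\omega_k\le1$ for $0\le k\le n$. All these weights change by bounded factors over a bounded number of steps.

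We extend $X\in H^n$ by $X_k=0$ for $k\le0$ and define
$$[X]_k=\sum_{l=0}^q\omega_k^{-l}\|\nabla^lX_k\|,\qquad[X]=\max_{1\le k\le n}[X]_k,$$
$$\|X\|_\infty=\max_{1\le k\le n}e^{-\sigma t_k}[X]_k,\qquad\|X\|_1=h\sum_{k=1}^ne^{-\sigma t_k}[X]_k.$$
The same notation is used on $\mathbb C^n$. These norms satisfy
$$h\|X\|_\infty\le\|X\|_1\le T\|X\|_\infty,\qquad\|X\|_\infty\le[X]\le\varepsilon^{-1}\|X\|_\infty. \tag{3.5}$$

**Theorem 3.2.** *Let $n$ be large and admissible. For every $\lambda\in\Lambda$ the matrix $B-\lambda$ is invertible, and*
$$\|(B-\lambda)^{-1}g\|_\infty\lesssim\|g\|_1,\qquad g\in\mathbb C^n.$$

*Proof.* **Step 1: large $|\lambda|$.** For $q<k\le n$ we have $2h\nabla^l(BX)_k=\nabla^lX_{k+1}-\nabla^lX_{k-1}$, where (1.1) gives
$$\nabla^lX_{n+1}=\sum_{i=l}^{q-1}\nabla^iX_n.$$
For $k\le q$ we have $[hBX]_k\lesssim\max_{j\le q+1}|X_j|$. Hence $\|hBX\|_1\le K_0\|X\|_1$ for a constant $K_0$.

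If $h|\lambda|\ge K:=2K_0$, a Neumann series gives $\|(B-\lambda)^{-1}g\|_1\le2\|g\|_1/|\lambda|$, and the claim follows from (3.5).

From now on let $h|\lambda|\le K$, and suppose that $(B-\lambda)y=g$ with $\|g\|_1\le1$. It suffices to prove $\|y\|_\infty\lesssim1$, since this also implies injectivity.

**Step 2: separation of the modes.** Put $\alpha=y_1/2$. Define $p_k$ and $v_k$ for all integers $k\le n+1$ by $p_0=v_0=\alpha$ and
$$p_k=z(p_{k-1}+hg_{k-1}),\qquad v_k=\zeta(v_{k-1}+hg_{k-1}). \tag{3.6}$$
Then
$$y_k=\frac{2(p_k-v_k)}{z-\zeta}\qquad(0\le k\le n+1),$$
because both sides agree at $k=0,1$ and satisfy $y_{k+1}-2h\lambda y_k-y_{k-1}=2hg_k$. We have $\nabla^lp_0=\gamma^l\alpha$ and $\nabla^lv_0=\beta^l\alpha$. The last condition in (1.1) reads
$$\nabla^qp_{n+1}=\nabla^qv_{n+1}=:w.$$

The differences $\nabla^lp$ and $\nabla^lv$ satisfy (3.6) with $\nabla^lg$ in place of $g$. We have $|z|=e^{xh}$ and $h\sum_je^{-\eta_lt_j}|\nabla^lg_j|\le1$. Summing the recurrence forward or backward therefore gives, for $0\le k\le n+1$,
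$$\nabla^lp_k=z^k\nabla^lp_0+\mathcal O(e^{\eta_lt_k})\qquad\text{if }x\le\eta_l, \tag{3.7}$$
$$\nabla^lp_k=z^{k-n-1}\nabla^lp_{n+1}+\mathcal O(e^{\eta_lt_k})\qquad\text{if }x\ge\eta_l. \tag{3.8}$$
The same formulas hold for $v$, with $(\zeta,-x)$ in place of $(z,x)$.

We also need to pass between consecutive orders $l$. Let $l<q$, $X=\nabla^lg$, $1\le k\le n$ and $N=\lceil1/\omega_k\rceil$. Averaging $|X_k|\le|X_j|+\sum_{j<i\le k}|\nabla X_i|$ over $k-N<j\le k$ gives
$$h|X_k|\le h\sum_{k-N<j\le k}\big(\omega_k|X_j|+|\nabla X_j|\big)\lesssim e^{\eta_{l+1}t_k}.$$
Here the weights are comparable throughout the sum, because $\sigma(t_k-t_j)\le\sigma h/\omega_k\le2$.

By (3.6), $\nabla p_k=\gamma p_k+hg_{k-1}$ and $\nabla v_k=\beta v_k+hg_{k-1}$. Thus, for $l<q$ and $0\le k\le n+1$,
$$\nabla^{l+1}p_k=\gamma\nabla^lp_k+\mathcal O(e^{\eta_{l+1}t_k}),\qquad\nabla^{l+1}v_k=\beta\nabla^lv_k+\mathcal O(e^{\eta_{l+1}t_k}). \tag{3.9}$$

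We shall prove that
$$|\nabla^lp_k|\lesssim e^{\eta_lt_k}\quad(0\le l\le q),\qquad|\nabla^qv_k|\lesssim e^{-\sigma t_k}. \tag{3.10}$$
This is enough. Indeed, $|\beta|\ge1$, so (3.9) then gives $|\nabla^lv_k|\lesssim e^{\eta_lt_k}$ for all $l$. Hence $[y]_k\lesssim e^{\sigma t_k}$ for $k\ge q$. For $k<q$ we use $[y]_k\lesssim\max_{j\le q}|y_j|\lesssim1$.

**Step 3: the case $x\le\sigma$.** We claim that, for all $l\le q$,
$$\nabla^lp_k=\gamma^lz^k\alpha+\mathcal O(e^{\eta_lt_k}),\qquad|\gamma^lz^k|\lesssim e^{\eta_lt_k}. \tag{3.11}$$
If $x\le-\sigma$, this follows from (3.7) and $|\gamma|\lesssim1$. If $|x|\le\sigma$, then (3.7) gives the case $l=0$. By (3.3), $|\gamma|\lesssim\sigma h\lesssim\omega_k$, and induction with (3.9) gives the other cases.

In particular $w=\gamma^qz^{n+1}\alpha+\mathcal O(\varepsilon)$. Since $-x\ge\eta_q$, formula (3.8) applies to $\nabla^qv$:
$$\nabla^qv_k=\zeta^{k-n-1}w+\mathcal O(e^{-\sigma t_k}). \tag{3.12}$$
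Take $k=0$ and use $|\zeta|^{-n-1}\lesssim\varepsilon^{-1}$. This yields $\beta^q(1-\rho)\alpha=\mathcal O(1)$.

By Lemma 3.1, $|\alpha|\lesssim1$. Now (3.11) gives the first part of (3.10) and $|w|\lesssim\varepsilon$. Then (3.12) gives the second part.

**Step 4: the case $x\ge\sigma$.** Here $|\gamma|\gtrsim\sigma h=2\omega_n$. Using (3.9) at $k=n+1$, downward from $l=q$, we get $\nabla^lp_{n+1}=\gamma^{l-q}w+\mathcal O(e^{\eta_lT})$. We apply (3.8) to $p$ and (3.7) to $v$, and obtain
$$\nabla^lp_k=z^{k-n-1}\gamma^{l-q}w+\mathcal O(e^{\eta_lt_k}),\qquad\nabla^qv_k=\zeta^k\beta^q\alpha+\mathcal O(e^{-\sigma t_k}). \tag{3.13}$$
Moreover,
$$|z^{k-n-1}\gamma^{l-q}|\,\varepsilon\lesssim e^{-x(T-t_k)}e^{\eta_lT}\le e^{\eta_lt_k}. \tag{3.14}$$

The second formula in (3.13) gives $w=\zeta^{n+1}\beta^q\alpha+\mathcal O(\varepsilon)$. Insert this into the first formula with $k=l=0$. By (3.14), the result is $\alpha=\alpha/\rho+\mathcal O(1)$.

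Lemma 3.1 again gives $|\alpha|\lesssim1$, and hence $|w|\lesssim\varepsilon$. Now (3.13) and (3.14) imply (3.10). ∎

**Theorem 3.3.** *Assume (A1), and let $n$ be large and admissible. Then $P(B)+A:D(A)^n\to H^n$ has a bounded inverse $G$, and*
$$\|P_i(B)Gg\|_\infty\lesssim\sigma^{-i}\|g\|_1\qquad(0\le i<r).$$
*In particular, $\|Gg\|_\infty\lesssim\sigma^{1-r}\|g\|_\infty$.*

*Proof.* First let $\mu$ be a point of the spectrum of $A$, and let $g\in\mathbb C^n$.

If $|\mu|<(\sigma/4)^r$, then $|P(\lambda)+\mu|\gtrsim|\lambda|^r$ for $|\lambda|\ge\sigma/2$. By Theorem 3.2, $B$ has no eigenvalue in $\Lambda_0$. Cauchy's formula for the exterior of $\Lambda_0$ gives
$$P_i(B)(P(B)+\mu)^{-1}=\frac1{2\pi\mathrm i}\oint_{|\lambda|=\sigma/2}\frac{P_i(\lambda)}{P(\lambda)+\mu}(B-\lambda)^{-1}\,d\lambda.$$

If $|\mu|\ge(\sigma/4)^r$, partial fractions give
$$P_i(B)(P(B)+\mu)^{-1}=\sum_{P(\lambda)+\mu=0}\frac{P_i(\lambda)}{P'(\lambda)}(B-\lambda)^{-1}.$$
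These roots lie in $\Lambda_1$, and the coefficients are $\mathcal O(|\mu|^{-i/r})$ by (3.2).

In both cases Theorem 3.2 yields
$$\|P_i(B)(P(B)+\mu)^{-1}g\|_\infty\lesssim\sigma^{-i}\|g\|_1, \tag{3.15}$$
uniformly in $\mu$.

By the spectral theorem, the complexification of $H$ is an $L^2$ space on which $A$ is multiplication by a real function $\mu$. The matrices $(P(B)+\mu)^{-1}$ are bounded uniformly in $\mu$, and so are $\mu(P(B)+\mu)^{-1}=I-P(B)(P(B)+\mu)^{-1}$. Hence $G$ exists.

For each $k$ and $l$, (3.15) bounds $|\nabla^l(P_i(B)Gg)_k|$ pointwise by a fixed positive combination of the functions $|\nabla^{l'}g_j|$. Taking $L^2$ norms and using the triangle inequality completes the proof. ∎

## 4. Convergence analysis

Throughout this section $n$ is large and admissible. A bold letter denotes the values of a function at $t_1,\dots,t_n$. Since $h\lesssim\omega_k$, every $\psi\in C^q([h,T];H)$ satisfies
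$$[\boldsymbol\psi]\lesssim\|\psi\|_{C^q}. \tag{4.1}$$

### 4.1. Convergence of the scheme

**Lemma 4.1.** *Under (A1) and (A3), the vector $Z=\boldsymbol u-G(b-F(\boldsymbol u))$ satisfies $\|Z\|_\infty\lesssim\delta+\sigma^{-2}\varepsilon$.*

*Proof.* For $0\le i<r$, let $\tau_i=B\boldsymbol u^{(i)}-\boldsymbol u^{(i+1)}-e\,u^{(i)}(0)$. By (2.1),
$$Z=G\boldsymbol d+\sum_{i=0}^{r-1}P_i(B)G\Big(e\big(u^{(i)}(0)-\varphi_i\big)+\tau_i\Big).$$
We have $\|e\|_1\lesssim1$ and $\|\boldsymbol d\|_1\lesssim\delta$. By Theorem 3.3, it remains to bound $\|\tau_i\|_1$.

Extend $u$ beyond $T$ by its Taylor polynomial of degree $s$. Then $\tau_i=\boldsymbol\psi+\tau'$, where
$$\psi(t)=\frac{u^{(i)}(t+h)-u^{(i)}(t-h)}{2h}-u^{(i+1)}(t),$$
and the only nonzero entry of $\tau'$ is
$$\tau'_n=-\frac{\nabla^qu^{(i)}(t_{n+1})}{2h}=\mathcal O(h^{q-1}).$$
Since $u^{(i)}\in C^{q+3}$, we have $\|\psi\|_{C^q}\lesssim h^2$. Therefore
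$$\|\tau_i\|_1\lesssim h^2+\varepsilon\,\omega_n^{-q}h^q\lesssim h^2+\sigma^{-q}\varepsilon.$$
Finally, $q\ge2$, and $q\le4$ gives $h^2\le4\sigma^{-2}\varepsilon$ by (2.3). ∎

The next lemma is the reason for the choice of the weights $\omega_k^{-l}$.

**Lemma 4.2.** *(i) Let $Q_k$ be operators on $H$ such that $\|\nabla^lQ_k\|\le L\omega_k^l$ whenever $0\le l\le q$ and $l<k$. Then $(QX)_k=Q_kX_k$ satisfies*
$$[QX]_k\lesssim L\max_{k-q\le j\le k}[X]_j.$$

*(ii) Assume (A2). For every $R$ there is a constant $L_R$, independent of $n$, such that*
$$\|F(U)-F(U')\|_\infty\le L_R\|U-U'\|_\infty\qquad\text{whenever }[U],[U']\le R.$$

*Proof.* (i) For $k>q$, use the Leibniz rule
$$\nabla^l(QX)_k=\sum_{i=0}^l\binom li\nabla^iQ_k\,\nabla^{l-i}X_{k-i}.$$
For $k\le q$, use $[QX]_k\lesssim\max_{j\le k}\|Q_jX_j\|$.

(ii) We have $F(U)-F(U')=Q(U-U')$, where $Q_k$ is the mean of $D_uf(t_k,X_k)$ over the segment of vectors $X$ joining $U'$ to $U$. Each such $X$ satisfies $[X]\le R$.

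Fix $l\le q$ and $k>l$. Let $\pi$ be the polynomial of degree at most $l$ with $\pi(j)=X_j$ for $k-l\le j\le k$. Newton's backward formula and $\omega_k\le1$ give
$$\|\pi^{(i)}\|\lesssim R\,\omega_k^i\quad\text{on }[k-l,k],\qquad0\le i\le l.$$
Since also $h\lesssim\omega_k$, the chain rule bounds the $l$th derivative of $\xi\mapsto D_uf(\xi h,\pi(\xi))$ by $C_R\omega_k^l$. An $l$th difference is an average of the $l$th derivative. Hence $\|\nabla^lQ_k\|\le C_R\omega_k^l$, and (i) applies. ∎

**Theorem 4.1.** *Let $r\ge2$ and assume (A1)–(A3). There are constants $n_0$, $R_0$ and $C$, independent of $A$ and $\delta$, with the following property. If $n\ge n_0$ is admissible and $\delta\le\varepsilon_n$, then (2.2) has exactly one solution $U^*$ with $[U^*]\le R_0$, and*
$$\|U^*_k-u(t_k)\|\le C\big(\delta+\sigma_n^{-2}\varepsilon_n\big)\,\varepsilon_n^{-t_k/T},\qquad1\le k\le n. \tag{4.2}$$
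*If $f$ does not depend on $u$, then for every $r\ge1$, every $\delta\ge0$ and every admissible $n\ge n_0$, the system has a unique solution and (4.2) holds.*

*Proof.* The solutions of (2.2) are the fixed points of $\mathcal T(U)=G(b-F(U))$, and $\mathcal T(\boldsymbol u)=\boldsymbol u-Z$. If $f$ does not depend on $u$, then $\mathcal T$ is constant, and Lemma 4.1 gives the claim.

In the general case $\|Z\|_\infty\lesssim\varepsilon$, because $\delta\le\varepsilon$. Consider the closed ball $\|U-\boldsymbol u\|_\infty\le2\|Z\|_\infty$. By (3.5) and (4.1), it lies in the set $\{[U]\le R_0\}$ for a constant $R_0$.

By Theorem 3.3 and Lemma 4.2, the Lipschitz constant of $\mathcal T$ on this set is $\mathcal O(\sigma^{1-r})$ in the norm $\|\cdot\|_\infty$. For large $n$ it is at most $\frac12$. So $\mathcal T$ maps the ball into itself and has a fixed point $U^*$ there, which is its only fixed point in $\{[U]\le R_0\}$. Finally,
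$$\|U^*_k-u(t_k)\|\le2e^{\sigma t_k}\|Z\|_\infty,$$
and Lemma 4.1 gives (4.2). ∎

**Corollary 4.1.** *Assume (A1)–(A3), and let either $r\ge2$ or $f$ be independent of $u$.*

*(i) If $\delta=0$, then for all large admissible $n$,*
$$\|U^*_k-u(t_k)\|\lesssim\frac1{(\ln n)^2}\Big(\frac{\ln n}n\Big)^{\frac q2(1-t_k/T)}.$$
*In particular, the scheme converges uniformly on $[0,T]$.*

*(ii) If $\delta>0$ is small and $n$ is the largest admissible number with $\varepsilon_n\ge\delta$, then*
$$\|U^*_k-u(t_k)\|\lesssim\delta^{1-t_k/T}.$$

*Proof.* Part (i) follows from (4.2) and (2.3). In (ii), the next admissible number $n'$ satisfies $n'\lesssim n$ by Lemma 2.1. Hence $\delta\le\varepsilon_n\lesssim\varepsilon_{n'}<\delta$, and (4.2) applies. ∎

### 4.2. Convergence of the iteration

An early iterate can be of size $\varepsilon^{-1}$ near $t=T$, up to logarithmic factors, and there Lemma 4.2(ii) gives no control. The cutoff removes this part of the iterate.

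**Theorem 4.2.** *Let $r\ge2$ and assume (A1)–(A3). Let $n$ be large and admissible, with $\delta\le\varepsilon_n$. Then all the systems in step-(b) are uniquely solvable, and the iterates (2.5) with $U^0=0$ satisfy*
$$\|U^m-U^*\|_\infty\le R_0\,\sigma^{-m(r-3/2)},\qquad m\ge0. \tag{4.3}$$
*Consequently $U^m$ satisfies (4.2), with a larger constant, as soon as*
$$m\ge\frac{\sigma T+2\ln\sigma}{(r-\frac32)\ln\sigma}=\mathcal O\Big(\frac{\ln n}{\ln\ln n}\Big).$$

*Proof.* The right side of (4.3) equals $R_0e^{-m\kappa}$. For $m=0$ the bound follows from $\|U^*\|_\infty\le[U^*]$. Assume that it holds for some $m$, and put $E=U^m-U^*$. All constants below are independent of $m$.

**Step 1: the tapered iterate.** For $l<k$ we have $|\nabla^l\chi^m_k|\lesssim(\sigma h)^l\lesssim\omega_k^l$. So Lemma 4.2(i) applies to $\chi^m$ and to $1-\chi^m$.

The quantity $[\chi^mE]_k$ vanishes when $\sigma t_{k-q}\ge m\kappa+1$. For the other $k$,
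$$[\chi^mE]_k\lesssim e^{\sigma t_k}\|E\|_\infty\lesssim R_0.$$
Hence $[\tilde U^m]\le[\chi^mE]+[\chi^mU^*]\le R_1$ for a constant $R_1\ge R_0$.

Similarly, $[(1-\chi^m)U^*]_k$ vanishes when $\sigma t_k\le m\kappa$, and is $\mathcal O(R_0)$ otherwise. Therefore
$$\|\tilde U^m-U^*\|_\infty\le\|\chi^mE\|_\infty+\|(1-\chi^m)U^*\|_\infty\lesssim R_0e^{-m\kappa}.$$

**Step 2: the linear solve.** Since $\|\tilde U_k^m\|\le R_1$, we have $\|J_m\|\lesssim1$. By Theorem 3.3, $GJ_m$ has norm at most $\frac12$ with respect to $\|\cdot\|_\infty$ for large $n$. Thus $P(B)+A+J_m$ is invertible. By Theorem 3.1, so are the operators in step-(b).

Subtracting (2.2) from (2.5) gives
$$(I+GJ_m)(U^{m+1}-U^*)=G\big(J_m(\tilde U^m-U^*)-F(\tilde U^m)+F(U^*)\big).$$
Theorem 3.3, Lemma 4.2(ii) with $R=R_1$, and Step 1 now yield
$$\|U^{m+1}-U^*\|_\infty\le C_2\sigma^{1-r}R_0e^{-m\kappa}.$$
If $\sigma\ge C_2^2$, then $C_2\sigma^{1-r}\le e^{-\kappa}$, and the induction is complete.

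For the stated values of $m$ we have $e^{-m\kappa}\le\sigma^{-2}\varepsilon$, which proves the last claim. ∎

## 5. Optimality and examples

### 5.1. Sharpness of the exponents

Suppose that $A$ satisfies (A1) and the following condition on its eigenvalues.

**(A4)** There is a constant $C_A$ such that every interval of length $C_A$ in $[0,\infty)$ contains the real part of a root of $P+\mu$, for some eigenvalue $\mu$ of $A$.

For $r\ge2$ this holds for the Dirichlet Laplacian on a box, with any sign allowed by (A1). Indeed, its eigenvalues include a sequence of modulus $c_1j^2+c_2$. The $r$th roots of these numbers have bounded gaps, and (3.2) has a branch with $\cos\theta>0$. In this subsection the constants may depend on $C_A$.

**Theorem 5.1.** *Let $f=0$, and assume (A1) and (A4).*

*(i) Let $n$ be large and admissible, and let $\sigma t_k\ge1$. There is a solution $u$ satisfying (A3) with $M=1$ and $\delta=0$ for which*
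$$\|U_k^*-u(t_k)\|\gtrsim\sigma^{-s}\varepsilon^{1-t_k/T}.$$

*(ii) Let $t\in[0,T]$, let $\delta>0$ be small, and let $\mathcal R:H^r\to H$ be any map. There are a solution $u$ of the differential equation and data $\varphi$ satisfying (A3) with $M=1$ for which*
$$\|\mathcal R(\varphi)-u(t)\|\gtrsim\delta^{1-t/T}|\ln\delta|^{-s}.$$

*Proof.* Let $\phi$ be a unit eigenvector of $A$ with eigenvalue $\mu$, and let $\lambda$ be a root of $P+\mu$ with large positive real part. By (3.2), $|\lambda|\asymp\operatorname{Re}\lambda$. For $|c|=1$, the function
$$u(t)=|\lambda|^{-s}\operatorname{Re}\big(ce^{\lambda(t-T)}\big)\phi$$
solves the equation and satisfies the bounds in (A3) with $M=1$.

(i) Choose $\operatorname{Re}\lambda-\sigma\in[C',C'+C_A]$, where the constant $C'$ is so large that $x\ge\sigma$ and, by (3.4), $|\rho|\ge4$. Identity (2.1) gives
$$(B-\lambda)\sum_{i=0}^{r-1}\lambda^iP_i(B)=P(B)+\mu.$$
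Hence $U_k^*=|\lambda|^{-s}\operatorname{Re}(ce^{-\lambda T}y_k)\phi$, where $y=(B-\lambda)^{-1}e$. This vector solves the homogeneous recurrence with $y_0=1$ and $\nabla^qy_{n+1}=0$, so
$$y_k=\frac{z^k-\rho\,\zeta^k}{1-\rho}.$$
We have $|z|^k=|e^{\lambda t_k}|(1+o(1))$ and $|z|^{-2k}\le e^{-2}$. Therefore
$$|y_k|\le\Big(\frac13+\frac4{3e^2}\Big)|z|^k\le\frac23|e^{\lambda t_k}|.$$
For a suitable $c$, the error at $t_k$ is thus at least $\frac13|\lambda|^{-s}|e^{\lambda(t_k-T)}|$. This proves (i).

(ii) Choose $\operatorname{Re}\lambda-|\ln\delta|/T\in[0,C_A]$. Then $\|u^{(i)}(0)\|\le\delta$ for $i<r$, so both $u$ and $-u$ are compatible with the data $\varphi=0$. For one of them, the error of $\mathcal R(0)$ is at least $\|u(t)\|$. A suitable $c$ makes this equal to $|\lambda|^{-s}|e^{\lambda(t-T)}|$, which proves (ii). ∎

So the worst-case order of convergence at a time $0<t<T$ is exactly $\frac q2(1-t/T)$. Replacing the backward Euler step of [5] by the BDF2 step of [6] multiplies this order by $3/2$, and $q=4$ doubles it.

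Time stepping behaves very differently. Consider a one-step method with stability function $S(\xi)=1+\xi+\mathcal O(\xi^2)$. By (A4), there is a root $\lambda$ for which $h\operatorname{Re}\lambda$ is close to any fixed small positive number. Since $|\lambda|\lesssim\operatorname{Re}\lambda$, we get $|S(h\lambda)|\ge1+c$ for some $c>0$. Data errors in this mode grow by at least $(1+c)^n$. For the linear all-at-once scheme, Theorem 3.3 limits their growth to $\mathcal O(\varepsilon^{-1})=\mathcal O(n^{q/2})$.

### 5.2. Examples

Let $\Omega$ be a box of dimension at most three, with homogeneous Dirichlet conditions.

**Example 1.** The equation
$$u_{ttt}-u_t=\Delta u-2u+g(t,\cdot)$$
is Example 3 of [6], where it is solved with $q=3$ and the five-point Laplacian. Let $h_x$ be the spatial mesh size, and let $H$ be the space of grid functions with the discrete $L^2$ norm. The samples of any smooth solution satisfy (A3) with $\delta=\mathcal O(h_x^2)$. For large admissible $n$, Theorem 4.1 bounds the error of the fully discrete method by
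$$C\big(h_x^2+\sigma^{-2}\varepsilon\big)\varepsilon^{-t_k/T},\qquad\varepsilon\asymp(\ln n/n)^{3/2}.$$

**Example 2.** Consider
$$u_{ttt}+a_1u_{tt}+a_2u_t-\Delta u+g(u)=0,$$
where $g\in C^\infty(\mathbb R)$ and $g(0)=0$. Take $H=H^2(\Omega)\cap H^1_0(\Omega)$ with the norm $\|\Delta\cdot\|_{L^2}$. This space is a Banach algebra embedded in $L^\infty$, and (A2) holds with no growth condition on $g$. Theorems 4.1 and 4.2 therefore apply to every solution satisfying (A3).

They also apply to the Galerkin discretization defined by a spectral projector $\Pi$ of $\Delta$. Indeed, $\Pi u$ satisfies the projected equation with an additional residual of size $\mathcal O(\|u-\Pi u\|_{C^q([0,T];H)})$, which is included in $\delta$.

**Example 3.** With the same $H$ and $g$, the Cauchy problem for the elliptic equation
$$u_{tt}+\Delta u+g(u)=0$$
corresponds to $r=2$ and $A=\Delta$. Every even $n$ is admissible. A smooth solution is recovered from Cauchy data with small noise level $\delta$ in $H$ with the error $\mathcal O(\delta^{1-t/T})$. This takes $\mathcal O(|\ln\delta|/\ln|\ln\delta|)$ rounds of independent shifted problems on $\Omega$.

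**Example 4.** The linear backward heat equation corresponds to $r=1$, $A=\Delta$ and $H=L^2(\Omega)$. Corollary 4.1 holds for even $n$, and one pass through steps (a)–(c) suffices.

## 6. Conclusions

For semilinear equations of order $r\ge2$ satisfying (A1)–(A3), the all-at-once scheme (2.2) is a regularization method whose only parameter is the admissible step number $n$. It attains the optimal Hölder exponent. The tapered averaged-Jacobian iteration reaches this accuracy from the zero initial guess in $\mathcal O(\ln n/\ln\ln n)$ parallel rounds. The higher order of the equation is what makes the nonlinear theory work, because it supplies the factor $\sigma^{1-r}$ in Theorem 3.3.

The results are for exact arithmetic, and the threshold $n_0$ can be large for strong nonlinearities because $\sigma$ grows only like $\ln n$. They do not cover wave equations, operator-valued coefficients $a_j$, nonlinearities that lose spatial derivatives, or nonlinear first-order equations.

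## References

[1] M. J. Gander, S.-L. Wu, T. Zhou, Time parallelization for hyperbolic and parabolic problems, arXiv:2503.13526.

[2] Y. Maday, E. M. Rønquist, Parallelization in time through tensor-product space-time solvers, C. R. Math. 346 (2008) 113–118.

[3] A. O. H. Axelsson, J. G. Verwer, Boundary value techniques for initial value problems in ordinary differential equations, Math. Comp. 45 (1985) 153–171.

[4] L. Fox, A note on the numerical integration of first-order differential equations, Quart. J. Mech. Appl. Math. 7 (1954) 367–378.

[5] J. Liu, X.-S. Wang, S.-L. Wu, T. Zhou, A well-conditioned direct PinT algorithm for first- and second-order evolutionary equations, Adv. Comput. Math. 48 (2022); arXiv:2108.01716.

[6] S.-Z. Zhong, Y.-L. Zhao, Q.-Y. Shu, A direct PinT algorithm for higher-order nonlinear time-evolution equations, arXiv preprint, July 2025.

[7] M. J. Gander, L. Halpern, Time parallelization for nonlinear problems based on diagonalization, in: Domain Decomposition Methods in Science and Engineering XXIII, Springer, 2017, 163–170.

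[8] H. O. Fattorini, Ordinary differential equations in linear topological spaces, I, J. Differential Equations 5 (1969) 72–105.

[9] G. W. Clark, S. F. Oppenheimer, Quasireversibility methods for non-well-posed problems, Electron. J. Differential Equations 1994, No. 8.

[10] D. N. Hào, N. V. Duc, D. Lesnic, A non-local boundary value problem method for the Cauchy problem for elliptic equations, Inverse Problems 25 (2009) 055002.

[11] J. Liu, Fast parallel-in-time quasi-boundary value methods for backward heat conduction problems, arXiv:2107.06381.

[12] H.-J. Reinhardt, H. Han, D. N. Hào, Stability and regularization of a discrete approximation to the Cauchy problem for Laplace's equation, SIAM J. Numer. Anal. 36 (1999) 890–905.

[13] E. Burman, M. Nechita, L. Oksanen, Optimal approximation of unique continuation, arXiv:2311.07440.

[14] N. H. Tuan, L. D. Thang, V. A. Khoa, A modified integral equation method of the nonlinear elliptic equation with globally and locally Lipschitz source, arXiv:1408.2454.

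[15] M. V. Klibanov, A universal regularization method for ill-posed Cauchy problems for quasilinear partial differential equations, arXiv:1502.05606.

[16] L. H. Nguyen, The Carleman contraction mapping method for quasilinear elliptic equations with over-determined boundary data, arXiv:2203.12694.

[17] Q. Lü, Y. Wang, From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes, arXiv:2610.02983.

[18] L. N. Trefethen, Stability of finite-difference models containing two boundaries or interfaces, Math. Comp. 45 (1985) 279–300.

[19] F. Natterer, Regularisierung schlecht gestellter Probleme durch Projektionsverfahren, Numer. Math. 28 (1977) 329–341.
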